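\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_\lambda}
\newcommand{\B}{\mathcal{B}_\lambda}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\medskip\noindent\textbf{Proof.} }
\newcommand{\epf}{\quad$\Box$\vspace{4mm}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]

\begin{document}
\title{\sc Stable extensions of the Kolmogorov distance and the limits of overfitting by trimming.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, trimming methods for testing fit to a contamination neighbourhood rely on three features of the Kolmogorov distance $d_K$. The set of trimmings of a law depends on the law in a Lipschitz way (stability), the empirical measure obeys a Central Limit Theorem, and a sample trimmed beyond the contamination level fits the model at a rate close to $1/n$ (overfitting). We study how much of this can be kept in $\R^d$ by any metric that dominates $d_K$. For each $\lambda>1$ there is a least such metric, $\rho_\lambda$, satisfying a two-sided form of stability with constant $\lambda$, and every stable metric above $d_K$ dominates some $\rho_\lambda$. We prove the Central Limit Theorem for $\rho_\lambda$. For models with a nonzero absolutely continuous part and $d\geq3$, we show that its overfitting rate has exact order
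$$n^{-1/2}(\log n)^{-\log\lambda/\log(d/2)}.$$
For $d=2$ the rate is $n^{-1/2}\exp(-\sqrt{\log\lambda\,\log n})$, up to powers of $\log n$. The lower bounds apply to all approximations supported on $n$ points. Thus, for $d\geq2$, no stable metric above $d_K$ allows a polynomial gain over $n^{-1/2}$. For the uniform law and $d\geq5$, the same holds for every stable metric that merely controls differences of means.
\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary:} 62G35. {\sc Secondary:} 60B10, 60F17, 41A46.

\section{Introduction.}
To accept a model as an approximation one has to decide how the error is measured. That decision determines which departures can be detected, and also whether what we compute from a sample resembles what we would compute from the population. This paper concerns that choice for multivariate data, when a fraction of the observations may be unrelated to the model.

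The proposal of testing enlarged hypotheses goes back to Hodges and Lehmann \cite{HL}. The enlargement considered here is Huber's \cite{Huber} contamination neighbourhood $\mathcal V_\alpha(P_0)=\{(1-\alpha)P_0+\alpha Q: Q\in\mathcal P\}$, where $\mathcal P$ will be the set of Borel probabilities on $\R^d$. If $R_\alpha(P)=\{P'\in\mathcal P:(1-\alpha)P'\leq P\}$ denotes the set of $\alpha$-trimmings of $P$, then $P\in\mathcal V_\alpha(P_0)$ exactly when $P_0\in R_\alpha(P)$ (see \cite{optTrim}). One is thus led to the statistic $\rho(P_0,R_\alpha(P_n))$, where $\rho$ is a metric and $P_n$ is the empirical measure of $n$ independent observations with law $P$.

For $d=1$ and the Kolmogorov distance, del Barrio, Inouzhe and Matr\'an \cite{BIM,BIM2} developed this idea into a complete method, which draws on three facts. The first (Proposition 2.1 in \cite{BIM}) is that $d_K$ satisfies, with $\kappa=1$,
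\begin{equation}\label{stable}
\rho(P',R_\alpha(Q))\leq\frac{\kappa}{1-\alpha}\,\rho(P,Q)\quad\mbox{for all }P,Q\in\mathcal P,\ \alpha\in[0,1),\ P'\in R_\alpha(P).
\end{equation}
We call such a metric {\it $\kappa$-stable}, and {\it stable} if this holds for some $\kappa\geq1$. Stability makes $\rho(P_0,R_\alpha(P))$ Lipschitz in $P$, so that it converts any estimate of $P$ into an estimate of the trimmed distance, for all models at once. The second fact is a Central Limit Theorem. The third is overfitting: if $P\in\mathcal V_{\alpha_0}(P_0)$ and $\alpha>\alpha_0$, then $d_K(P_0,R_\alpha(P_n))$ is of order at most $1/n$, up to logarithms (see \cite{rates} and Theorem 3.2 in \cite{BIM2}). An overtrimmed sample fits much better than a genuine sample from the model, and this signals that the contamination level has been passed. The same effect underlies the similarity tests in \cite{simTrim}.

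In higher dimension the usual metrics retain only part of this. Wasserstein metrics are stable, since a trimming can be carried along a coupling, but for $d\geq3$ their empirical rate is at best $n^{-1/d}$ when $P$ has a density. The multivariate Kolmogorov distance has a Central Limit Theorem, and uniform samples can be trimmed to within $1/n$ of their law, up to logarithms (see \cite{DFGR}, and \cite{EJJ,Lei} for recent one- and two-sample bounds). However, it is not stable (Example \ref{chess}). For kernel distances, Inouzhe \cite{Inouzhe} obtains $n^{-1/2}$ concentration of the empirical sets of trimmings directly, without a deterministic inequality like (\ref{stable}). It is natural to ask whether some other metric has all three properties.

The answer takes its sharpest form with a two-sided version of (\ref{stable}). We say that $\rho$ has the {\it exchange property} with constant $\lambda\geq1$ if, whenever $P=(1-\alpha)P'+\alpha P''$ with $\alpha\in[0,1]$, every $Q$ can be written as $(1-\alpha)Q'+\alpha Q''$ in such a way that
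\begin{equation}\label{exchange}
\rho\big((1-\alpha)P'+\alpha Q'',\,(1-\alpha)Q'+\alpha P''\big)\leq\lambda\,\rho(P,Q).
\end{equation}
In words, swapping the contaminating components costs at most a factor $\lambda$. There is a least metric $\rho_\lambda\geq d_K$ with this property, and it equals $d_K$ on the line. It is $(1+\lambda)/2$-stable, while every $\kappa$-stable metric above $d_K$ dominates $\rho_{2\kappa}$ (Proposition \ref{least}).

For $\lambda>1$ we show that the Central Limit Theorem holds for $\rho_\lambda$, in every dimension and for every $P$ (Theorem \ref{donsker} and Corollary \ref{clt}). Overfitting survives too, but barely. Our main result, Theorem \ref{main}, states that for $d\geq3$, $\lambda>1$, $P_0$ not singular, $P\in\mathcal V_{\alpha_0}(P_0)$ and $\alpha>\alpha_0$,
$$\E\,\rho_\lambda(P_0,R_\alpha(P_n))\asymp n^{-1/2}(\log n)^{-\log\lambda/\log(d/2)},$$
and that no probability supported on $n$ points approximates $P_0$ to a better order. In the plane the gain over $n^{-1/2}$ is $\exp(-\sqrt{\log\lambda\log n})$, up to logarithmic factors. Among metrics that dominate $d_K$, the coexistence of stability and polynomial overfitting is therefore a one-dimensional phenomenon. For $d\geq5$ the obstruction appears as soon as the metric controls means (Theorem \ref{means}).

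By duality, stability asks that the absolute value act boundedly on the space of test functions. This is known to restrict smoothness in the classical scales \cite{BM}. The least such space is a space of norm-constrained neural networks, akin to those in \cite{GRS,BK,NN}, with a discount $1/\lambda$ per layer. Our global bound, Lemma \ref{step}(i), uses the contraction argument of those works, and gains from a second hidden layer under norm constraints are studied in \cite{depth}. The main task here is to find the complexity of the class at every small scale. We show that one more layer multiplies the logarithm of the attainable resolution by $d/2$, and by no more, with no constant factor lost along the way. The lower bound randomizes signs before a fast orthogonal expansion, a device familiar from \cite{AC}. The upper bound refines an inequality of Bousquet, Koltchinskii and Panchenko \cite{BKP} for the modulus of a convex hull, whose factor 2 would alter our exponent.

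Three limitations should be noted. The exponent is exact in terms of $\lambda$, while in terms of $\kappa>1$ we only place the best one between the values given by $\lambda=2\kappa-1$ and $\lambda=2\kappa$. For $\lambda=1$ we prove only lower bounds on the rates. Finally, we do not address the computation of $\rho_\lambda$.

Section \ref{sets} introduces $\rho_\lambda$, gives a variational formula for the trimmed distance and states the main theorem. The lower bounds are proved in Section \ref{lower}. Section \ref{upper} contains the upper bounds and ends with the Central Limit Theorem.

\section{The set of trimmings under a stable metric}\label{sets}
We write $Pf=\int f\,dP$, $f_+=\max(f,0)$ and $\|f\|=\sup|f|$. Let $\mathcal O$ be the class of indicators of the orthants $\{x:x\leq t\}$, $t\in(-\infty,\infty]^d$, so that $d_K(P,Q)=\sup_{f\in\mathcal O}|Pf-Qf|$. Unless otherwise stated, $A$ and $c$ are positive constants that depend only on $d$ and $\lambda$ and may change from line to line. The symbol $A_0$ stands for universal constants.

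A metric $\rho$ defines a seminorm, possibly infinite, on bounded Borel functions:
$$V_\rho(f)=\sup_{P\neq Q}\frac{|Pf-Qf|}{\rho(P,Q)}.$$
It vanishes on constants.

\begin{Lemma}\label{abs}
If $\rho$ has the exchange property with constant $\lambda$, or is $(\lambda/2)$-stable, then $V_\rho(|f|)\leq\lambda V_\rho(f)$ for every $f$.
\end{Lemma}
\pf Given $P$, let $(1-\alpha)P'$ and $\alpha P''$ be its restrictions to $\{f>0\}$ and $\{f\leq0\}$. For every decomposition $Q=(1-\alpha)Q'+\alpha Q''$,
\begin{align*}
P|f|-Q|f|&\leq\big((1-\alpha)P'+\alpha Q''\big)f-\big((1-\alpha)Q'+\alpha P''\big)f,\\
Pf_+-Qf_+&\leq(1-\alpha)(P'f-Q'f).
\end{align*}
The first inequality proves the claim under (\ref{exchange}). Under (\ref{stable}) the second gives $V_\rho(f_+)\leq\kappa V_\rho(f)$, and we use $|f|=f_++(-f)_+$.\epf

Let $\F$, for $\lambda\geq1$, be the smallest class of functions that contains $\mathcal O$, is convex and symmetric, is invariant under addition of constants, and contains $|f|/\lambda$ whenever it contains $f$. We set
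$$\rho_\lambda(P,Q)=\sup_{f\in\F}(Pf-Qf),\qquad\B=\{f\in\F:\|f\|\leq1\}.$$
We will need three simple observations.

First, let $\M$ be the class of functions with oscillation at most 1 for which there are nondecreasing $\phi_1,\dots,\phi_d:\R\to[0,1]$ such that
\begin{equation}\label{control}
|f(x)-f(y)|\leq\sum_{i=1}^d|\phi_i(x^i)-\phi_i(y^i)|,\qquad x,y\in\R^d,
\end{equation}
where superscripts denote coordinates. This class has all the properties defining $\mathcal F_1$. Hence $f$ and $|f|$ belong to $\M$ for every $f\in\F$. In particular $\rho_\lambda\leq1$, and the supremum defining $\rho_\lambda$ can be restricted to $\B$.

Second,
\begin{equation}\label{gen}
\F=\R+\mbox{conv}\,\mathcal D,\qquad\mathcal D=\{\pm f:f\in\mathcal O\}\cup\{\pm|f|/\lambda:f\in\B\}.
\end{equation}
Indeed, if $f\in\F\setminus\B$, then $f$ has constant sign and $|f|-\inf|f|\in\B$. Thus the right-hand side, which is contained in $\F$, has all the defining properties of $\F$.

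Third, each member of $\B$ is a step function built by finitely many operations. Approximating the coefficients by rationals, and the thresholds by rationals from above, shows that $\B$ has a countable subclass of which every member is a pointwise limit. The suprema below are therefore measurable.

\begin{Proposition}\label{least}
For $\lambda\geq1$ we have:
\begin{itemize}
\item[(a)] $d_K\leq\rho_\lambda\leq A\,d_K^{1/(d+1)}$, and $\rho_\lambda=d_K$ if $d=1$.
\item[(b)] $\rho_\lambda$ has the exchange property with constant $\lambda$ and is $(1+\lambda)/2$-stable.
\item[(c)] If $\rho\geq d_K$ has the exchange property with constant $\lambda$, or is $(\lambda/2)$-stable, then $\rho\geq\rho_\lambda$.
\end{itemize}
\end{Proposition}
\pf For $f\in\B$ and $m\geq1$, the values of $\lfloor m\phi_i\rfloor$ divide $\R^d$ into at most $(m+1)^d$ boxes, on each of which $f$ varies by at most $d/m$. Hence $Pf-Qf\leq2d/m+(2m+2)^dd_K(P,Q)$, and we optimize in $m$. If $d=1$, then $f$ has total variation at most 1, so $Pf-Qf\leq d_K(P,Q)$. This proves (a).

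For (b), put $\sigma=(1-\alpha)P'-\alpha P''$. The set of functions $s$ with $|s|\leq1$ is convex and weakly compact in $L_2(Q)$. By the minimax theorem \cite{Fan},
$$\min_{|s|\leq1}\sup_{f\in\F}\big(\sigma f-Q(sf)\big)=\sup_{f\in\F}\big(\sigma f-Q|f|\big)\leq\sup_{f\in\F}\big(P|f|-Q|f|\big)\leq\lambda\rho_\lambda(P,Q).$$
Since $\F$ contains all constants, a minimizer has $Qs=1-2\alpha$. Define $(1-\alpha)Q'=\frac{1+s}2Q$ and $\alpha Q''=\frac{1-s}2Q$. The two mixtures in (\ref{exchange}) differ by $\sigma-sQ$, so (\ref{exchange}) holds. Stability follows from the identity $2(1-\alpha)(P'-Q')=(P-Q)+(\sigma-sQ)$.

Finally, in (c), Lemma \ref{abs} shows that $\{f:V_\rho(f)\leq1\}$ contains $\F$.\epf

\begin{Lemma}\label{variational}
For $\alpha\in[0,1)$,
$$(1-\alpha)\,\rho_\lambda(P_0,R_\alpha(P))=\sup_{f\in\B}\big((1-\alpha)P_0f-Pf_+\big).$$
\end{Lemma}
\pf The left-hand side is the minimum over $0\leq h\leq1$ of $\sup_{f\in\F}((1-\alpha)P_0f-P(hf))$, because this supremum is infinite unless $Ph=1-\alpha$. The minimax theorem gives the formula with $\F$ in place of $\B$. If $f$ has constant sign, shifting it towards zero does not decrease the expression to be maximized. So we may assume $\inf f\leq0\leq\sup f$, and then $f\in\B$.\epf

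We now state the main result. For $n\geq3$ let
\begin{equation}\label{rate}
\eps_n=\begin{cases}
n^{-1/2}\exp\big(-\sqrt{\log\lambda\,\log n}\big)&\mbox{if }d=2,\\[1mm]
n^{-1/2}(\log n)^{-\log\lambda/\log(d/2)}&\mbox{if }d\geq3.
\end{cases}
\end{equation}

\begin{Theorem}\label{main}
Let $d\geq2$ and $\lambda>1$. There is a constant $b\geq0$, with $b=0$ if $d\geq3$ and $b=b(\lambda)$ if $d=2$, such that the following hold for all $n\geq3$.
\begin{itemize}
\item[(a)] If $P_0$ is not singular with respect to Lebesgue measure, then every probability $Q$ supported on at most $n$ points satisfies
$$\rho_\lambda(P_0,Q)\geq c\,\eps_n(\log n)^{-b},$$
where $c$ depends also on $P_0$. For $d\geq3$ this remains true when $\lambda=1$.
\item[(b)] If $0\leq\alpha_0<\alpha<1$, then for every $P_0$ and every $P\in\mathcal V_{\alpha_0}(P_0)$,
$$\E\,\rho_\lambda(P_0,R_\alpha(P_n))\leq A\,\eps_n(\log n)^{b},$$
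where $A$ depends also on $\alpha_0$ and $\alpha$, but not on $P_0$ or $P$.
\end{itemize}
\end{Theorem}
Parts (a) and (b) are proved in Sections \ref{lower} and \ref{upper}, respectively. By Proposition \ref{least}(c), the bound in (a) with $\lambda=2\kappa$ holds for every $\kappa$-stable metric that dominates $d_K$. The next example shows why $d_K$ itself has to be modified.

\begin{Example}[Instability of the bivariate Kolmogorov distance.]\label{chess}{\rm
Let $P$ and $Q$ be uniform on the points of $\{1,\dots,2m\}^2$ with even and odd coordinate sum, respectively. Then $d_K(P,Q)=1/(2m^2)$. The uniform law $P'$ on the points with two even coordinates belongs to $R_{1/2}(P)$. Under any trimming of $Q$, one of the marginals gives mass at least $1/2$ to the odd integers, and hence at least $1/(2m)$ to one of them. Therefore $d_K(P',R_{1/2}(Q))\geq1/(4m)$, and (\ref{stable}) fails for every $\kappa$.\hfill$\Box$}
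\end{Example}

\section{Best approximations by finitely supported probabilities}\label{lower}
The operation behind the lower bounds is multiplication by a sign. If $r$ takes the values $\pm1$, then $rf=\big|f+\|f\|r\big|-\|f\|$. Consequently, a seminorm $V$ that vanishes on constants and satisfies $V(|f|)\leq\lambda V(f)$ also satisfies
\begin{equation}\label{mult}
V(rf)\leq\lambda\big(V(f)+\|f\|\,V(r)\big).
\end{equation}
A rapidly oscillating sign is thus cheap when it multiplies a small function. We will build an arbitrary function on a grid by alternating such multiplications with averages, which reduce the amplitude and allow finer signs at the next step.

Let $1=m_0,m_1,\dots,m_k$, with $k\geq1$, be positive integers, each dividing the next. Split $\{1,\dots,m_k\}$ into $m_j$ consecutive blocks of equal length, the blocks of level $j$. A {\it sign of level $j$} is a $\pm1$-valued function on $\Gamma=\{1,\dots,m_k\}^d$ that depends on one coordinate only and is constant on those blocks.

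\begin{Lemma}\label{cascade}
Let $V$ be a seminorm on the functions on $\Gamma$, possibly infinite, that vanishes on constants and satisfies $V(|f|)\leq\lambda V(f)$. Assume that $V(r)\leq v_j$ for all signs of level $j$. If $\|f\|\leq1$, then
\begin{equation}\label{sum}
V(f)\leq A\,m_k^{d/2}\sum_{j=1}^k\lambda^{k-j}\,v_j\,m_{j-1}^{-d/2}(1+\log m_{j-1})^{d/2}.
\end{equation}
\end{Lemma}
\pf Write $N_j=m_j^d$, and let $\Pi_j$ be the operator that averages over each of the $N_j$ cells formed by products of blocks of level $j$. Let $S_j$ be the group of products of $d$ signs of level $j$, one for each coordinate. Then $S_j\subset S_k$, and (\ref{mult}) gives $V(r)\leq d\lambda^dv_j$ for $r\in S_j$.

If $r$ is uniform on $S_j$, then $\E\,r(x)r(y)$ is 1 when $x$ and $y$ share a cell of level $j$, and 0 otherwise. Hence, for any function $u$,
\begin{equation}\label{expansion}
\Pi_ju=\frac{N_j}{N_{j-1}}\,\E\big[r\,\Pi_{j-1}(ru)\big].
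\end{equation}
Let $\sigma$ be uniform on $S_k$ and independent of $r$, and set
$$b_j=\E\,V(\Pi_j(\sigma f)),\qquad a_j=\E\,\|\Pi_j(\sigma f)\|.$$
Note that $b_0=0$ and that $r\sigma$ has the same law as $\sigma$. Applying (\ref{mult}) to (\ref{expansion}) with $u=\sigma f$, we obtain
\begin{equation}\label{rec}
\frac{b_j}{N_j}\leq\lambda\,\frac{b_{j-1}}{N_{j-1}}+A\,\frac{v_j\,a_{j-1}}{N_{j-1}}.
\end{equation}
The value of $\Pi_j(\sigma f)$ on a cell is a polynomial of degree $d$ in independent random signs. It is an average of $N_k/N_j$ orthogonal terms bounded by 1. By Bonami's inequality, its $L_p$-norm is at most $p^{d/2}(N_j/N_k)^{1/2}$ for $p\geq2$. There are $N_j$ cells, so the choice $p=2+\log N_j$ yields
$$a_j\leq A\,(N_j/N_k)^{1/2}(1+\log m_j)^{d/2}.$$
Iterating (\ref{rec}), we see that $b_k$ is bounded by the right-hand side of (\ref{sum}). Finally, $f=\sigma\cdot(\sigma f)$ and (\ref{mult}) give $V(f)\leq\lambda b_k+Av_k$. The last term is absorbed by the summand $j=k$.\epf

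It remains to choose the levels for a grid with $m=2^s$ points per axis, $s\geq1$, and $N=m^d$ points in all. Given integers $0=s_0\leq s_1\leq\cdots$ tending to infinity, we let $k$ be the first index with $s_k\geq s$ and take $m_j=2^{\min(s_j,s)}$. We use two choices, and in both we assume $\|f\|\leq1$.

\medskip\noindent
$\bullet$\hspace{3mm}Suppose that $v_j\leq A2^jm_j^q$, where $q\in\{1,2\}$ and $\beta:=d/(2q)>1$. Fix an integer $D$ with $2^{q(\beta-1)D}\geq4\beta^{d/2}$, and put $s_j=\lceil\beta^j\rceil+Dj$ for $j\geq1$. For $j\geq2$,
$$qs_j-\tfrac d2s_{j-1}\leq q(1+\beta D)-q(\beta-1)Dj,\qquad(1+\log m_{j-1})^{d/2}\leq A\beta^{jd/2}.$$
Thus the $j$-th summand in (\ref{sum}) is at most $A\lambda^k2^{-j}$. Since $\beta^{k-1}\leq s$, we get
\begin{equation}\label{high}
V(f)\leq A\sqrt N\,(\log N)^{\log\lambda/\log\beta}.
\end{equation}

\noindent
$\bullet$\hspace{3mm}Suppose that $d=2$, $\lambda>1$ and $v_j\leq2m_j$. Put $s_j=\lfloor\frac12j^2\log_2\lambda\rfloor$. Then $m_j/m_{j-1}\leq2\lambda^j$, and the sum in (\ref{sum}) is at most $Ak^3\lambda^k$. Since $(k-1)^2\log\lambda\leq\log N$, we get
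\begin{equation}\label{plane}
V(f)\leq A\sqrt N\,(\log N)^{3/2}\exp\big(\sqrt{\log\lambda\,\log N}\big).
\end{equation}

The next result contains Theorem \ref{main}(a). It only asks that the metric control the marginals.

\begin{Theorem}\label{grid}
Assume that $d\geq2$ and $\lambda>1$, or that $d\geq3$ and $\lambda=1$. Let $\rho$ have the exchange property with constant $\lambda$, or be $(\lambda/2)$-stable. Assume that $\rho(P,Q)$ is at least the Kolmogorov distance between the $i$-th marginals of $P$ and $Q$, for all $P,Q$ and $i$. Put $b=3/2$ if $d=2$ and $b=0$ otherwise. Then
\begin{equation}\label{tv}
\rho(P,Q)\geq c\,\eps_N(\log N)^{-b}\sum_{C}|P(C)-Q(C)|
\end{equation}
for every partition into $N=m^d$ boxes $C$ obtained by cutting each axis into $m=2^s\geq2$ right-closed intervals. Moreover, the bound in Theorem \ref{main}(a) holds for $\rho$.
\end{Theorem}
\pf Identify the boxes with the points of $\Gamma$ and take $V=V_\rho$. A sign of level $j$ has fewer than $m_j$ jumps, each of size 2, so we can take $v_j=2m_j$. Now apply (\ref{high}) with $q=1$, or (\ref{plane}), to the function equal on each $C$ to the sign of $P(C)-Q(C)$. This gives (\ref{tv}).

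If $P_0$ is not singular, it dominates a measure $\mu$ of mass $a>0$ that has a bounded density and is supported by a cube. Use the regular grid on this cube, with the outer intervals extended to infinity. There is $K\geq1$, depending on $P_0$, such that any $n$ boxes have total $\mu$-mass at most $a/2$ when $N\geq Kn$. If $Q$ is supported on $n$ points, the boxes that miss its support then contribute at least $a/2$ to the sum in (\ref{tv}). Choosing $Kn\leq N\leq2^dKn$ completes the proof.\epf

For instance, the supremum of $|P(H)-Q(H)|$ over half-spaces $H$ is not a stable metric when $d\geq2$, because the uniform law admits $n$-point approximations with error $n^{-1/2-1/(2d)+o(1)}$ in that metric (see \cite{Mat}). In higher dimension, discontinuous test functions are not needed at all.

\begin{Theorem}\label{means}
Let $d\geq5$, and let $\rho$ be a $\kappa$-stable metric on the probabilities on $[0,1]^d$ such that $|\int x^i\,d(P-Q)|\leq\rho(P,Q)$ for all $P,Q$ and $i$. If $U$ is the uniform law and $Q$ is supported on at most $n$ points, $n\geq3$, then
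$$\rho(U,Q)\geq c\,n^{-1/2}(\log n)^{-\log(2\kappa)/\log(d/4)},$$
where $c$ depends only on $d$ and $\kappa$.
\end{Theorem}
\pf Lemma \ref{abs} applies on the cube, with $\lambda=2\kappa$. Take $m=2^s$ with $2n\leq N=m^d\leq2^{d+1}n$, and the levels that lead to (\ref{high}) with $q=2$. For $\tau\in[0,1]$, cut each axis, viewed modulo 1, at the points of $\tau+\mathbb Z/m$. Number the intervals starting from $\tau$, so that the blocks of level $j$ have endpoints in $\tau+\mathbb Z/m_j$.

Put $h_j=2^{-j}/(16dm_j)$. Let $\Omega$ consist of the points whose coordinates are all at distance at least $h_j$ from $\tau+\mathbb Z/m_j$, for $j=1,\dots,k$. Then $U(\Omega^c)\leq d\sum_j2h_jm_j\leq1/8$. By averaging over $\tau$, we can choose it so that also $Q(\Omega^c)\leq1/8$.

For a function $f$ that is constant on the cells, let $V(f)=\inf\{V_\rho(g):g=f\mbox{ on }\Omega\}$. This seminorm vanishes on constants and satisfies $V(|f|)\leq\lambda V(f)$. On $\Omega$, a sign of level $j$ is a constant plus at most $m_j+1$ terms of the form
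$$\pm\frac{|x^i-t+h_j|-|x^i-t-h_j|}{2h_j}.$$
Each term has $V_\rho\leq\lambda/h_j$. Hence $v_j\leq A2^jm_j^2$, and (\ref{high}) holds with $\beta=d/4$.

Let $f$ be the indicator of the union of the cells that miss the support of $Q$, so that $Uf\geq1/2$. If $g=f$ on $\Omega$, then $g^*=\frac12(1+|g|-|g-1|)$ takes values in $[0,1]$ and equals $f$ on $\Omega$. Therefore
$$\tfrac14\leq Ug^*-Qg^*\leq\lambda V_\rho(g)\rho(U,Q).$$
We conclude by taking the infimum over $g$ and using (\ref{high}).\epf

\section{Best approximations by trimmed samples}\label{upper}
Throughout this section $d\geq2$ and $\lambda>1$. We first fix points $x_1,\dots,x_n\in\R^d$, not necessarily distinct. No constant will depend on them or on $n$. We regard functions as vectors in $H=\R^n$, with inner product $\langle f,g\rangle=\frac1n\sum_kf(x_k)g(x_k)$ and norm $\|\cdot\|_2$. Let $Z=\sqrt n(g_1,\dots,g_n)$, with independent standard normal $g_k$, be the standard Gaussian vector of $H$. We write
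$$w(W)=\E\sup_{f\in W}\langle Z,f\rangle,\qquad\omega(r)=w(\{f\in\B:\|f\|_2\leq r\}).$$
We use the following standard facts (see \cite{Ver}, Chapters 5, 7 and 8).
\begin{itemize}
\item[(G1)] A 1-Lipschitz map does not increase $w$ (Sudakov--Fernique).
\item[(G2)] $W$ can be covered by $\exp(A_0w(W)^2/t^2)$ balls of radius $t$ (Sudakov).
\item[(G3)] If $W_1,\dots,W_M$ lie in the ball of radius $\eps$ about the origin, then $w(\bigcup_iW_i)\leq\max_iw(W_i)+\eps\sqrt{2\log M}$ (Gaussian concentration).
\item[(G4)] If $T$ is a linear contraction and $T\mathcal O$ lies in that ball, with $\eps\leq1$, then $w(T\mathcal O)\leq A_0\eps\sqrt{d\log(e/\eps)}$ (Dudley's bound, since orthants have VC dimension $d$).
\end{itemize}

The first lemma says that, at accuracy $\eps$, the class $\M$ has about $\eps^{-d}$ degrees of freedom, whatever the position of the points.

\begin{Lemma}\label{smooth}
For $0<\eps\leq1$ there is a symmetric linear contraction $T$ of $H$ such that
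\begin{equation}\label{small}
\|Tf\|_2\leq\eps\quad\mbox{for all }f\in\M\mbox{ with }\|f\|\leq1,
\end{equation}
and every coordinate of $(I-T)Z$ has variance at most $A\eps^{-d}(\log(e/\eps))^{d^2+d}$.
\end{Lemma}
\pf Let $m=2^s$ and $\ell=(s+1)^d$, with $s$ to be chosen. Let $t^i_a$, $a=1,\dots,m$, be the lower $a/m$-quantiles of the $i$-th empirical marginal. Round each coordinate of each point up to the first of these quantiles that is not smaller. This assigns to each point an index in $\{1,\dots,m\}^d$. Each open interval between consecutive quantiles, as well as $(-\infty,t_1^i)$, has marginal mass at most $1/m$. By (\ref{control}), rounding changes $f$ by at most $d/m$ in empirical $L_1$-norm, and hence by at most $\sqrt{d/m}$ in $H$.

Expand $a\mapsto f(t^1_{a_1},\dots,t^d_{a_d})$ in the tensor Haar basis of $\{1,\dots,m\}^d$. Each factor of a basis function is either the constant 1 or takes the values $1$ and $-1$ on the two halves of a dyadic interval. According to the levels of the factors, the basis splits into $\ell$ layers. Within a layer, the supports of the basis functions $h_R$ partition the grid.

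Let $c_R$ be the coefficient of $h_R$. Clearly $|c_R|\leq1$. If the $i$-th factor of $h_R$ is not constant, then $|c_R|$ is also bounded by the increment of $a\mapsto\phi_i(t_a^i)$ over the $i$-th side of its support. At a given level these increments add up to at most 1. Multiplying $d$ bounds, one for each coordinate, we find that $\sum_R|c_R|^d\leq1$ in each layer. If $p_R$ is the fraction of points whose index lies in the support of $h_R$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_{R:\,p_R>0}c_R^2\,p_R^{1-2/d}\leq1\quad\mbox{in each layer}.
\end{equation}

Regard the $h_R$ as elements of $H$. By (\ref{holder}), the terms with $p_R\leq1/m$ in one layer add up to a vector of squared norm $\sum c_R^2p_R\leq m^{-2/d}$. For the remaining terms, taken from all layers, consider the linear map from Euclidean space to $H$ given by
$$B\theta=\sum_{R:\,p_R>1/m}\theta_R\,m^{1/d}p_R^{1/d-1/2}\,h_R.$$
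Again by (\ref{holder}), those terms add up to $B\theta$ for some $\theta$ with $|\theta|^2\leq\ell m^{-2/d}$. Let $T=(I+BB^*)^{-1}$. Both $T$ and $TB$ are contractions, so
$$\|Tf\|_2\leq\sqrt{d/m}+\ell m^{-1/d}+\sqrt\ell\,m^{-1/d}\leq(\sqrt d+2\ell)\,m^{-1/d}.$$
Take the least $s$ for which the last expression is at most $\eps$. Then $s\leq A\log(e/\eps)$ and $m\leq A\eps^{-d}\ell^d$.

Finally, $(I-T)Z=B(B^*TZ)$, and the covariance of $B^*TZ$ is at most the identity. Each row of $B$ has at most $\ell$ nonzero entries, whose squares are at most $m$. The variances are thus at most $\ell m$.\epf

The next lemma removes one layer from $\F$. It is essential that the leading factor in (ii) be exactly $1/\lambda$.

\begin{Lemma}\label{step}
\begin{itemize}
\item[(i)] $w(\B)\leq A_0\sqrt d\,\lambda/(\lambda-1)$.
\item[(ii)] If $0<\eps\leq r\leq1$ and $T$ is a linear contraction satisfying (\ref{small}), then
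$$w(T\B)\leq\Big(\frac1\lambda+A\,\frac\eps r\sqrt{\log(e/\eps)}\Big)\,\omega(r).$$
\end{itemize}
\end{Lemma}
\pf Let $W$ be the intersection of $\B$ with any ball of radius $t$. Then $\frac12(W-W)$ lies in $\B$ and in the ball of radius $t$ about the origin. Hence
\begin{equation}\label{local}
w(W)=w\big(\tfrac12(W-W)\big)\leq\omega(t).
\end{equation}
Cover $\B$ by $M$ such sets $W_1,\dots,W_M$ with $t=r$. By (\ref{gen}), $\B\subset[-2,2]+\mbox{conv}\,\mathcal D$. The set $T\mathcal D$ is the union of $\pm T\mathcal O$ and the $2M$ sets $\pm\lambda^{-1}T|W_i|$, all contained in the ball of radius $\eps$. By (G1) and (\ref{local}), each of the latter has width at most $\omega(r)/\lambda$. Since also $\|T1\|_2\leq\eps$, facts (G3) and (G4) give
\begin{equation}\label{peel}
w(T\B)\leq\frac{\omega(r)}\lambda+2\eps+A_0\eps\sqrt{d\log(e/\eps)}+\eps\sqrt{2\log(2M+2)}.
\end{equation}
Taking $T=I$ and $\eps=r=M=1$ proves (i), because $\omega(1)=w(\B)<\infty$.

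For (ii), note that $\omega(t)/t$ is nonincreasing, by convexity of $\B$. For $t\geq r$, (\ref{local}) and (G2) then show that the part of $\B$ inside a ball of radius $2t$ is covered by $\exp(A_0\omega(r)^2/r^2)$ balls of radius $t$. Using this at the dyadic scales between $r$ and 1, we can take
$$\log M\leq A_0\log(e/r)\,\omega(r)^2/r^2.$$
Moreover $\omega(r)\geq r\sqrt{2/\pi}$, since $\B$ contains the constants $\pm r$. Substitution in (\ref{peel}) proves (ii).\epf

To iterate this bound, put $a=(d^2+4d)/2$ and define
\begin{equation}\label{scales}
L_0=2,\qquad L_{j+1}=\tfrac d2L_j+j\log\lambda+(a+2)\log L_j.
\end{equation}
Then $L_j\geq j+2$ and $L_{j+1}\leq AL_j$. It follows that $\log L_j\leq A(j+1)$, and so $L_{j+1}\leq\frac d2L_j+A(j+1)$. For $d=2$ this gives $L_j\leq A(j+1)^2$, which we can insert in (\ref{scales}) once more. We conclude that
\begin{equation}\label{growth}
L_j\leq\begin{cases}\frac12j^2\log\lambda+A(j+1)\log(j+2)&\mbox{if }d=2,\\ A(d/2)^j&\mbox{if }d\geq3.\end{cases}
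\end{equation}

\begin{Proposition}\label{modulus}
For every $j\geq0$ we have $\omega(e^{-L_j})\leq A\lambda^{-j}$. Furthermore, there is a symmetric operator $T_j$ such that $w(T_j\B)\leq A\lambda^{-j}$ and every coordinate of $(I-T_j)Z$ has standard deviation at most $Ae^{L_{j+1}}$.
\end{Proposition}
\pf Let $r_j=e^{-L_j}$, and let $T_j$ be given by Lemma \ref{smooth} with $\eps=r_j/L_j^3$. The coordinates of $Y_j=(I-T_j)Z$ have standard deviation at most
$$Ae^{dL_j/2}L_j^a=A\lambda^{-j}L_j^{-2}/r_{j+1}.$$
Lemma \ref{step}(ii) gives $w(T_j\B)\leq\lambda^{-1}(1+AL_j^{-2})\,\omega(r_j)$. Since
\begin{equation}\label{split}
\langle Z,f\rangle=\langle Z,T_jf\rangle+\langle Y_j,f\rangle,
\end{equation}
we have $\omega(r_{j+1})\leq w(T_j\B)+r_{j+1}\E\|Y_j\|_2$. Thus $u_j=\lambda^j\omega(r_j)$ satisfies
$$u_{j+1}\leq(1+AL_j^{-2})\,u_j+AL_j^{-2}.$$
Now $\sum_jL_j^{-2}<\infty$, and $u_0\leq A$ by Lemma \ref{step}(i). Hence $\sup_ju_j\leq A$, and all the claims follow.\epf

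\noindent\textbf{Proof of Theorem \ref{main}(b).} Constants may now depend on $\alpha_0$ and $\alpha$. Since $\rho_\lambda\leq1$, we may assume that $n$ is large.

Consider first $P=P_0$. Lemma \ref{variational} and the inequality $t_+/(1-\alpha)\geq t+\alpha|t|$ give
$$\rho_\lambda(P,R_\alpha(P_n))\leq\sup_{f\in\B}\big((P-P_n)f-\alpha P_n|f|\big).$$
For $f\in\B$, the function $u=(f+\frac\alpha2|f|)/(1+\lambda)$ belongs to $\B$, and
\begin{align*}
(P-P_n)f-\alpha P_n|f|&=(1+\lambda)(P-P_n)u-\tfrac\alpha2(P+P_n)|f|\\
&\leq(1+\lambda)\big((P-P_n)u-\tfrac\alpha3(P+P_n)|u|\big).
\end{align*}
We symmetrize while keeping the negative term, as in \cite{LRS}. By Jensen's inequality, $P$ can be replaced by the empirical measure of an independent sample. The negative term is then unchanged when corresponding observations of the two samples are swapped. This introduces independent random signs $\xi_k$, and separating the two samples gives
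$$\E\,\rho_\lambda(P,R_\alpha(P_n))\leq2(1+\lambda)\,\E\sup_{u\in\B}\frac1n\sum_{k=1}^n\Big(\xi_ku(X_k)-\frac\alpha3|u(X_k)|\Big),$$
where $X_1,\dots,X_n$ is the sample. By Jensen's inequality again, $\xi_k$ can be replaced by $\sqrt{\pi/2}\,g_k$. It is therefore enough to bound, for arbitrary fixed points,
$$\E\sup_{u\in\B}\Big(\frac{\langle Z,u\rangle}{\sqrt n}-\frac\alpha4\langle1,|u|\rangle\Big)\leq\frac{w(T_j\B)}{\sqrt n}+\max_k\E\Big(\frac{|Y_{j,k}|}{\sqrt n}-\frac\alpha4\Big)_+.$$
Here we used (\ref{split}) and $\|u\|\leq1$, and $Y_{j,k}$ is the $k$-th coordinate of $Y_j$.

Take the largest $j$ with $L_{j+1}\leq\frac12\log n-\log\log n$. Then $Y_{j,k}/\sqrt n$ has standard deviation at most $A/\log n$, and the last term above is at most $Ae^{-c\log^2n}$. The other term is at most $A\lambda^{-j}/\sqrt n$. Since $L_{j+2}>\frac12\log n-\log\log n$, the bound (\ref{growth}) gives
$$(d/2)^j\geq c\log n\quad\mbox{if }d\geq3,\qquad j\geq\sqrt{\frac{\log n}{\log\lambda}}-A\log\log n\quad\mbox{if }d=2,$$
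with constants that depend only on $d$ and $\lambda$. This proves the result when $P=P_0$.

In general, generate the sample from the mixture $P=(1-\alpha_0)P_0+\alpha_0Q$, and let $n'$ be the number of observations drawn from $P_0$. Define $\alpha'\in(0,1)$ by $(1-\alpha')^2(1-\alpha_0)=1-\alpha$. Outside an event of probability at most $e^{-cn}$, we have $n'\geq(1-\alpha')(1-\alpha_0)n$. In that case every $\alpha'$-trimming of the empirical measure of those $n'$ observations belongs to $R_\alpha(P_n)$. We conclude by applying the first case conditionally on $n'$.\epf

Proposition \ref{modulus} also provides the asymptotic theory.

\begin{Theorem}\label{donsker}
Let $\lambda>1$. For every $P\in\mathcal P$ the class $\B$ is $P$-Donsker. Moreover, for all $n\geq1$ and $t>0$,
$$\Pr\Big(\sqrt n\,\rho_\lambda(P_n,P)>A_0\frac{\lambda\sqrt d}{\lambda-1}+t\Big)\leq e^{-2t^2}.$$
\end{Theorem}
\pf Let $\bar\omega(r)$ be the supremum of $\omega(r)$ over all finite configurations of points. Symmetrization gives $\sqrt n\,\E\rho_\lambda(P_n,P)\leq\sqrt{2\pi}\,\bar\omega(1)$. Changing one observation changes $\rho_\lambda(P_n,P)$ by at most $1/n$. The tail bound thus follows from Lemma \ref{step}(i) and the bounded differences inequality.

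If $f,f'\in\B$, then $u=(f-f')/2\in\B$ and
\begin{equation}\label{norms}
\big|P_n|u|-P|u|\big|\leq\lambda\rho_\lambda(P_n,P).
\end{equation}
As $\B$ is totally bounded in $L_1(P_n)$ and the right-hand side tends to zero in probability, $\B$ is totally bounded in $L_1(P)$. By (\ref{norms}), if $P|u|\leq\delta$ then $P_nu^2\leq\delta+\lambda\rho_\lambda(P_n,P)$. Symmetrizing again, we get
$$\limsup_{n\to\infty}\,\E\sup_{u\in\B,\ P|u|\leq\delta}\sqrt n\,|(P_n-P)u|\leq\sqrt{2\pi}\,\bar\omega(\sqrt{2\delta}).$$
By Proposition \ref{modulus} this tends to zero with $\delta$. Total boundedness and asymptotic equicontinuity give the Donsker property (see Section 1.5 in \cite{vdVW}).\epf

\begin{Remark}{\rm
For $d\geq3$ the condition $\lambda>1$ is necessary. If $\mathcal B_1$ were $P$-Donsker, the limit law of $\sqrt n\rho_1(P_n,P)$ would charge every neighbourhood of zero. Theorem \ref{main}(a) excludes this whenever $P$ is not singular.}
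\end{Remark}

By Proposition \ref{least}(b),
$$\sup_{P_0,\,\alpha}\,(1-\alpha)\big|\rho_\lambda(P_0,R_\alpha(P_n))-\rho_\lambda(P_0,R_\alpha(P))\big|\leq\frac{1+\lambda}2\,\rho_\lambda(P_n,P).$$
Together with Theorem \ref{donsker}, this gives tests of fit to $\mathcal V_\alpha(P_0)$ that are uniformly consistent against the alternatives $\rho_\lambda(P_0,R_\alpha(P))\geq\eta_n/\sqrt n$, for any $\eta_n\to\infty$. Their error probabilities are exponentially small when the separation is fixed. We finish with the limit law of the test statistic, the counterpart for $\rho_\lambda$ of Theorem 4.1 in \cite{BIM2}.

\begin{Corollary}[Central Limit Theorem.]\label{clt}
Let $\lambda>1$, $\alpha\in[0,1)$ and $P_0,P\in\mathcal P$. Set $J(f)=(1-\alpha)P_0f-Pf_+$ and $\mathcal T_\eta=\{f\in\B:J(f)\geq\sup_{\B}J-\eta\}$. If $G_P$ is the $P$-Brownian bridge, then
$$\sqrt n\,\big(\rho_\lambda(P_0,R_\alpha(P_n))-\rho_\lambda(P_0,R_\alpha(P))\big)\longrightarrow\frac1{1-\alpha}\,\lim_{\eta\downarrow0}\,\sup_{f\in\mathcal T_\eta}G_P(f_+)$$
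in distribution.
\end{Corollary}
\pf For $f\in\B$ we have $f_+\in\frac{1+\lambda}2\B$. By Theorem \ref{donsker} and the symmetry of $G_P$, the process $f\mapsto\sqrt n(P-P_n)f_+$ converges weakly in $\ell^\infty(\B)$ to $f\mapsto G_P(f_+)$. The supremum functional is Hadamard directionally differentiable at $J$, with derivative $h\mapsto\lim_{\eta\downarrow0}\sup_{\mathcal T_\eta}h$ (see \cite{CCR}). The result follows from Lemma \ref{variational} and the delta method for such functionals \cite{Shapiro}.\epf

\end{document}
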